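\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{rmrk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\elog}{\eps_{\mathsf{log}}}
\newcommand{\estop}{\eps_{\mathsf{stop}}}
\newcommand{\etot}{\eps_{\mathsf{tot}}}
\newcommand{\emarg}{\eps_{\mathsf{marg}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\tK}{\tilde{\mathcal K}}
\newcommand{\bK}{\bar{\mathcal K}}
\newcommand{\tP}{\tilde{\mathcal P}}
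\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\rank}{rank}

\title{Signed approximations of the Gibbs kernel for\\ multi-marginal optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Replacing the Gibbs kernel by a low-rank approximation speeds up the multi-marginal Sinkhorn algorithm. The error bound of Str\"ossner and Kressner for this approach requires every entry of the approximation to be positive and to have a small relative error. In this work, we show that accuracy in the spectral norm suffices once the Sinkhorn update is damped. The approximation may have negative entries and the cost may have infinite entries. On every instance, the resulting error in the entropic transport cost is within a factor $O(\sqrt{mL})$ of what any method can guarantee, where $m$ is the number of marginals and $L$ is logarithmic in the data. For two marginals, we reduce this factor to an absolute constant. We apply the results to arbitrary bounded costs and to the Coulomb cost.
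\end{abstract}

\section{Introduction}

Discrete optimal transport asks for the cheapest coupling of two probability vectors. With an entropic penalty of weight $\eta>0$, the optimal coupling becomes a diagonal scaling of a fixed matrix, and the Sinkhorn algorithm finds it by matrix-vector products~\cite{Cuturi}. For $m$ marginals and a cost tensor $\cC\in\R^{n_1\times\dots\times n_m}$, one scales the Gibbs kernel $\cK=\exp(-\cC/\eta)$ in the same way~\cite{Benamou,Lin}. Each step then contracts a tensor with $n_1\cdots n_m$ entries, which motivates replacing $\cK$ by a structured approximation $\tK$.

Str\"ossner and Kressner~\cite[Theorem~2]{SK} bound the error caused by this replacement, extending the two-marginal analysis of Altschuler et al.~\cite{ABRN}; see also~\cite{AB}. They assume that $\tK$ is positive and
\begin{equation}\label{eq:old}
\norm{\log\cK-\log\tK}_\infty\le\elog\le1 .
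\end{equation}
With stopping tolerance $\estop$, their bound on the entropic transport cost is of order $(\elog+\estop)(\norm{\cC}_\infty+\eta\log(n_1\cdots n_m))$, up to logarithms of the tolerances. Assumption~\eqref{eq:old} is restrictive. A truncated singular value decomposition (SVD) controls the spectral norm of the error and may produce negative entries. Moreover, an entrywise relative bound forces $\tK$ to reproduce the zeros of $\cK$, which is named in~\cite{SK} as an obstacle for the Coulomb cost.

Other analyses also work with non-negative kernels. Scetbon and Cuturi~\cite{SC} construct approximations that are positive by design; see~\cite{Peyre} for a recent account of the positivity issue. Eckstein and Nutz~\cite[Proposition~3.12]{EN} bound the relative entropy between the exact optimal plans for two costs quadratically in $\elog$. They also treat $L^p$ perturbations of the cost, with constants exponential in the uniform norms of both costs. For $m=2$, Duan, Lyu and Powell~\cite[Theorem~2.1]{DLP} prove Lipschitz stability in the Hellinger distance between positive kernels, again with such a constant. Li et al.~\cite{Li} analyze randomly sparsified kernels under assumptions on the spectrum of $\cK$ and on the exact and perturbed potentials. None of these results applies when all that is known about $\tK$ is a bound $\delta$ on its error in the spectral norm.

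Our main contribution is an error bound in this situation, together with a lower bound for every instance. Since the Sinkhorn algorithm can break down on such an approximation, we damp its update. In Theorem~\ref{thm:stop}, we bound the number of iterations of the damped method independently of $n_1,\dots,n_m$. In Lemma~\ref{lem:omega}, we determine the largest amount $\eta\,\omega(\delta)$ by which a perturbation of spectral norm $\delta$ can lower the optimal entropic cost. Theorem~\ref{thm:main} is our main result. It replaces~\eqref{eq:old} by a hypothesis that allows relative and spectral errors at the same time, and it bounds the errors in the optimal value, the plan, its marginals and its entropic cost. The spectral error contributes at most $3\sqrt{m(1+L)}\,\eta\,\omega(\delta)$ to the error in the value when there is no relative error, where $L$ is a logarithmic term. By Theorem~\ref{thm:lower}, no method can guarantee less than $\frac12\eta\,\omega(\delta)$. For $m=2$, Theorem~\ref{thm:two} attains $\frac{13}{4}\eta\,\omega(\delta)$.

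Several ingredients have precedents. Marshall and Olkin~\cite{MO} scale copositive matrices by a variational argument, and the quadratic formula in our update is used for signed covariance matrices in~\cite{GRR}. Regularized scaling problems for non-negative matrices appear in~\cite{Knight,CMTV}, and~\cite{CMTV} also restricts steps to boxes. The equivalence of worst-case perturbations and norm penalties is familiar from robust least squares~\cite{EL}. The difficulty in our setting is that the objective function of the damped method need not be convex. We show that all of its approximate stationary points reached by the method are nevertheless nearly optimal.

The paper is organized as follows. Section~\ref{sec:setting} introduces the problem and the damped algorithm. Section~\ref{sec:impact} contains the main error bound and the lower bound. The sharper result for two marginals is derived in Section~\ref{sec:two}. Section~\ref{sec:networks} turns the error bounds into rank bounds, and Section~\ref{sec:conclusion} discusses what remains open.

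\subsection{Notation}

Functions, powers, quotients and inequalities of vectors and tensors are understood elementwise, and $\circ$ is the elementwise product. The marginal $r_k(\cA)$ is obtained by summing a tensor $\cA$ over all indices but the $k$th. For a tuple $u=(u_1,\dots,u_m)$ with $u_k\in\R^{n_k}$, we write
\[
\cA_u=\cA\circ(u_1\otimes\dots\otimes u_m),\qquad
\cA[u]=\sprod{\cA}{u_1\otimes\dots\otimes u_m},\qquad
N(u)=\prod_{k=1}^m\norm{u_k}_2 .
\]
The spectral norm is $\norm{\cA}_\sigma=\max\{\cA[u]:N(u)=1\}$. It is bounded by the Frobenius norm and is monotone on non-negative tensors. Replacing $u_k$ by $u_k\circ h$ in $\cA[u]$ gives
\begin{equation}\label{eq:spectral}
|\sprod{r_k(\cA_u)}{h}|\le\norm{\cA}_\sigma N(u)\frac{\norm{u_k\circ h}_2}{\norm{u_k}_2},
\qquad\text{and hence}\qquad \norm{r_k(\cA_u)}_1\le\norm{\cA}_\sigma N(u).
\end{equation}
For probability tensors we set $\KL(\cX\|\cP)=\sprod{\cX}{\log(\cX/\cP)}$. Zero entries of $\cX$ contribute zero to all such sums.

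\section{Multi-marginal optimal transport and a damped Sinkhorn algorithm}\label{sec:setting}

\subsection{Mathematical setting}

Let $m\ge2$ and $n_k\ge2$. We fix strictly positive probability vectors $r_k\in\R^{n_k}$ and denote their smallest entry by $r_{\min}$. The set $B$ of feasible plans consists of the tensors $\cP\ge0$ with $r_k(\cP)=r_k$ for all $k$. The cost $\cC$ has entries in $\R\cup\{+\infty\}$, so that $\cK\ge0$, and we assume that some feasible plan has finite cost. The entropic transport cost
\[
V^\eta_{\cC}(\cP)=\sprod{\cC}{\cP}+\eta\sprod{\cP}{\log\cP}=\eta\sprod{\cP}{\log(\cP/\cK)}
\]
has a unique minimizer $\cP^*_\eta$ in $B$. We write the optimal value as $\eta\,w(\cK)$, and set $w=+\infty$ for kernels without a feasible plan of finite cost.

From now on, tuples $u$ have positive entries. We define
\[
\cP_u=\frac{\cK_u}{\cK[u]},\qquad \ell(u)=\sum_{k=1}^m\sprod{r_k}{\log u_k},\qquad D(u)=\ell(u)-\log\cK[u].
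\]
Every probability tensor $\cX$ that vanishes where $\cK$ vanishes satisfies
\begin{equation}\label{eq:identity}
\eta^{-1}V^\eta_{\cC}(\cX)-\sum_{k=1}^m\sprod{r_k(\cX)-r_k}{\log u_k}=\KL(\cX\|\cP_u)+D(u).
\end{equation}
In particular, $\cP_u$ is optimal whenever it is feasible. Such a $u$ exists when $\cK>0$~\cite{Benamou}. We also obtain the standard duality relations
\begin{equation}\label{eq:duality}
\KL(\cP^*_\eta\|\cP_u)=w(\cK)-D(u),\qquad \sup_u D(u)=w(\cK).
\end{equation}
The second follows from the minimax theorem applied to the left side of~\eqref{eq:identity}, which is affine in $\log u$, and convex and continuous in $\cX$ on a simplex.

\subsection{Damped multi-marginal Sinkhorn algorithm}

Let $\delta>0$ and let $\tK$ be a real tensor with $\norm{\tK-\bK}_\sigma\le\delta$ for some $\bK\ge0$. The algorithm does not use $\bK$. We choose
\begin{equation}\label{eq:parameters}
L\ge\log\frac{2+\norm{\tK}_\sigma/\delta}{r_{\min}},\qquad \lambda=\delta\sqrt{m(1+L)}.
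\end{equation}
Any upper bound for $\norm{\tK}_\sigma$ can be used here. Note that $L\ge\log4>1$ and $\lambda\ge2\delta$. The damped mass $M(u)=\tK[u]+\lambda N(u)$ therefore satisfies
\begin{equation}\label{eq:mass}
0<(\lambda-\delta)N(u)\le M(u)\le(\norm{\tK}_\sigma+\lambda)N(u).
\end{equation}
Let $g_k=r_k(\tK_u)/u_k$ be the contraction of $\tK$ with all vectors but $u_k$. We define damped marginals $s_k$ and a residual by
\[
\theta_k=\frac{\lambda N(u)}{\norm{u_k}_2^2},\qquad s_k=g_k\circ u_k+\theta_ku_k^2,\qquad \res(u)=\sum_{k=1}^m\norm{s_k-r_k}_1 .
\]
An update replaces $u_k$ by the positive solution $x$ of $g_k\circ x+\theta_kx^2=r_k$, that is,
\begin{equation}\label{eq:update}
x=\frac{2r_k}{g_k+\sqrt{g_k^2+4\theta_kr_k}} .
\end{equation}
This is defined for any signs of $g_k$. For $\theta_k=0$ and $g_k>0$, it is the Sinkhorn update. An iteration of Algorithm~\ref{alg:damped} needs the same contractions as an iteration of the greedy Sinkhorn algorithm.

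\begin{algorithm}[H]
\caption{Damped multi-marginal Sinkhorn algorithm}\label{alg:damped}
\begin{algorithmic}[1]
\State \textbf{Input:} tensor $\tK$, marginals $r_1,\dots,r_m$, damping $\lambda$, tolerance $\estop>0$
\State \textbf{Output:} scaling vectors $u$ and estimate $\ell(u)$ of $w(\cK)$
\State Set $u_k=\sqrt{r_k}$ for all $k$, then divide $u_1$ by $M(u)$.
\While{$\res(u)>\estop$}
\State Select $k$ maximizing $\norm{s_k-r_k}_1$.
\State Replace $u_k$ by~\eqref{eq:update}, then divide $u_1$ by $M(u)$.
\EndWhile
\end{algorithmic}
\end{algorithm}

By an iterate we mean a tuple at which the stopping criterion is tested. Every iterate has $M(u)=1$. The following theorem adapts the usual potential argument for the Sinkhorn algorithm~\cite{AWR}.

\begin{theorem}\label{thm:stop}
Algorithm~\ref{alg:damped} with the parameters~\eqref{eq:parameters} has the following properties.
\begin{enumerate}[a)]
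\item Every iterate satisfies $u_k/\norm{u_k}_2\ge e^{-L}$ for all $k$.
\item An iteration starting at $u$ increases $\ell$ by at least $\res(u)^2/(16m^2)$.
\item The number of iterations is at most $16m^2\estop^{-2}\log(2+\norm{\tK}_\sigma/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider an iterate $u$ and the update $x$ of $u_k$. Write $N=N(u)$ and $N^+=N\norm{x}_2/\norm{u_k}_2$. By~\eqref{eq:mass}, $(\lambda-\delta)N\le1$, so $\lambda N\le2$ and $\delta N\le1$.

a) The claim holds initially and is not affected by the normalization. Summing the entries of $g_k\circ x+\theta_kx^2=r_k$ gives
\[
\lambda(N^+)^2/N=\theta_k\norm{x}_2^2=1-\sprod{g_k}{x}\le1+\delta N^+ .
\]
If $N^+\ge N$, this implies $(\lambda-\delta)N^+\le1$, and otherwise that bound is inherited from $N$. It follows that $\theta_k\norm{x}_2^2\le\lambda/(\lambda-\delta)\le2$ and $\norm{g_k}_\infty\norm{x}_2\le\norm{\tK}_\sigma N^+\le\norm{\tK}_\sigma/\delta$. Hence $r_k\le(2+\norm{\tK}_\sigma/\delta)\,x/\norm{x}_2$, as required.

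b) The function $M-\ell$ equals $1-\ell$ at iterates, and the normalization does not increase it. Regard it as a function of the $k$th vector $y$. Its penalty term is $\theta_k\norm{u_k}_2\norm{y}_2\le\frac{\theta_k}2(\norm{u_k}_2^2+\norm{y}_2^2)$, with equality at $y=u_k$. Thus $\ell$ increases by at least $\gamma=f(u_k)-f(x)$, where
\[
f(y)=\sprod{g_k}{y}+\tfrac{\theta_k}{2}\norm{y}_2^2-\sprod{r_k}{\log y}.
\]
With $t=u_k/x$ and $b=\theta_kx^2$, we have $g_k\circ x=r_k-b$ and therefore
\[
\gamma=\underbrace{\sprod{r_k}{t-1-\log t}}_{\gamma_1}+\underbrace{\tfrac12\sprod{b}{(t-1)^2}}_{\gamma_2},
\qquad s_k-r_k=(t-1)\circ(r_k+b\circ t).
\]
We use $|t-1|\le(\sqrt t-1)^2+2|\sqrt t-1|$, $(\sqrt t-1)^2\le t-1-\log t$ and $\sprod{b}{t^2}=\lambda N\le2$. The Cauchy--Schwarz inequality then yields
\[
\norm{s_k-r_k}_1\le\gamma_1+2\sqrt{\gamma_1}+2\sqrt{\gamma_2}\le\gamma+2\sqrt{2\gamma}.
\]
This is at most $4\sqrt\gamma$ if $\gamma\le1$. For $\gamma>1$, the bound $\norm{s_k-r_k}_1\le4\sqrt\gamma$ follows from $\norm{s_k}_1\le\bK[u]+(\delta+\lambda)N\le1+2\delta N\le3$. The greedy choice of $k$ proves b).

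c) We have $\ell(u)=\log N(u)+\sum_k\sprod{r_k}{\log(u_k/\norm{u_k}_2)}$. By Gibbs' inequality, the sum is largest at the initial iterate. By~\eqref{eq:mass}, the first term varies over the iterates by at most $\log(2+\norm{\tK}_\sigma/\delta)$. Now apply b).
\end{proof}

\section{Impact of spectral errors in the Gibbs kernel}\label{sec:impact}

For $t\ge0$, we define the sensitivity of the problem by
\begin{equation}\label{eq:omega}
\omega(t)=\omega_{\cK}(t)=\inf_u\Big\{w(\cK)-D(u)+\log\Big(1+\frac{tN(u)}{\cK[u]}\Big)\Big\}.
\end{equation}
It depends on the exact kernel and the marginals only. Part c) of the next lemma explains its meaning.

\begin{lemma}\label{lem:omega}
Let $t>0$.
\begin{enumerate}[a)]
\item We have $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $\omega(t)\to0$ as $t\to0$. If $\cP^*_\eta=\cK_{u^*}$, then $\omega(t)\le tN(u^*)$.
\item The infimum in~\eqref{eq:omega} is attained at unit vectors $v_k\ge r_{\min}/(1+\norm{\cK}_\sigma/t)$.
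\item We have $\omega(t)=\max\{w(\cK)-w(\cK+\cE):\cK+\cE\ge0,\ \norm{\cE}_\sigma\le t\}$. The maximum is attained at $\cE=t\,v_1\otimes\dots\otimes v_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) As an infimum of non-negative, continuous, concave functions, $\omega$ is non-negative, upper semicontinuous and concave. By~\eqref{eq:duality}, $\omega(0)=0$. This gives the first two claims. For the third, insert $u=u^*$.

b) The expression in~\eqref{eq:omega} equals $w(\cK)-\ell(u)+\log(\cK[u]+tN(u))$ and is invariant under rescaling each $u_k$. On unit vectors, it tends to $+\infty$ when an entry tends to zero. Hence a minimizer $v$ exists, and it satisfies
\begin{equation}\label{eq:stationary}
r_k(\cK_v)+tv_k^2=(\cK[v]+t)\,r_k .
\end{equation}
The left side is at most $(\norm{\cK}_\sigma+t)v_k$ and the right side is at least $t\,r_{\min}$.

c) For every admissible $\cE$, the inequality $(\cK+\cE)[u]\le\cK[u]+tN(u)$ and~\eqref{eq:duality} give $w(\cK+\cE)\ge w(\cK)-\omega(t)$. For the stated $\cE$, the plan $(\cK+\cE)_v/(\cK[v]+t)$ is feasible by~\eqref{eq:stationary}. Thus $w(\cK+\cE)=\ell(v)-\log(\cK[v]+t)=w(\cK)-\omega(t)$.
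\end{proof}

We will also use the elementary inequality
\begin{equation}\label{eq:scalar}
e^{2h}-1-2h\ge\frac{2h^2}{1+a}\qquad\text{for } a>0,\ h\ge-a .
\end{equation}
Since $(e^y-1-y)/y^2=\int_0^1(1-s)e^{sy}\,ds$ is increasing, it suffices to check $h=-a$. There,~\eqref{eq:scalar} is equivalent to $\tanh a\le a$.

We now state the main result. Assumption~\eqref{eq:old} corresponds to the choice $\bK=\tK$, and a purely spectral error to the choice $\bK=\cK$.

\begin{theorem}\label{thm:main}
Let $\elog\ge0$ and $\delta>0$. Let $\tK$ be a real tensor such that, for some tensor $\bK$,
\begin{equation}\label{eq:new}
e^{-\elog}\cK\le\bK\le e^{\elog}\cK\qquad\text{and}\qquad\norm{\tK-\bK}_\sigma\le\delta .
\end{equation}
Let $u$ be an iterate of Algorithm~\ref{alg:damped} with the parameters~\eqref{eq:parameters} and $\res(u)\le\estop$. Set
\[
\etot=\omega\big(3e^{\elog}\lambda\big)+\tfrac12\elog^2+L\estop
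\;\le\;3e^{\elog}\sqrt{m(1+L)}\;\omega(\delta)+\tfrac12\elog^2+L\estop .
\]
Then the following bounds hold.
\begin{enumerate}[a)]
\item The computed value satisfies $-\eta\elog\le V^\eta_{\cC}(\cP^*_\eta)-\eta\,\ell(u)\le\eta(\etot+\elog)$.
\item The computed scaling satisfies $\KL(\cP^*_\eta\|\cP_u)\le\etot$.
\item The plan $\tP=\bK_u/\bK[u]$ has marginal error $\emarg:=\sum_k\norm{r_k(\tP)-r_k}_1\le\estop+4m\etot$, and
\[
|V^\eta_{\cC}(\cP^*_\eta)-V^\eta_{\cC}(\tP)|\le\eta\big(\etot+\tfrac L2\emarg\big)\le3mL\,\eta\,\etot .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cE=\tK-\bK$, $N=N(u)$, $q_k=u_k^2/\norm{u_k}_2^2$ and $\mu=1-\bK[u]<1$. From $M(u)=1$ we get $\mu=\lambda N+\cE[u]$, so that
\begin{equation}\label{eq:mu}
\tfrac12\lambda N\le\mu\le\tfrac32\lambda N,\qquad s_k=(1-\mu)\,r_k(\tP)+r_k(\cE_u)+\lambda Nq_k .
\end{equation}
Let $\Lambda=3e^{\elog}\lambda$, and let $v$ be the minimizer from Lemma~\ref{lem:omega}b) for $t=\Lambda$. Since $\norm{\cK}_\sigma\le e^{\elog}(\norm{\tK}_\sigma+\delta)$, the entries of $v$ lie in $[e^{-L},1]$. We rescale $v$ so that $\norm{v_k}_2=\norm{u_k}_2$ and set $h_k=\log(v_k/u_k)$. By Theorem~\ref{thm:stop}a),
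\[
\norm{h_k}_\infty\le L,\qquad\text{and moreover}\qquad \sprod{q_k}{e^{2h_k}}=1 .
\]
Using~\eqref{eq:mu}, we split
\begin{align}
\ell(v)-\ell(u)={}&\textstyle\sum_k\sprod{r_k-s_k}{h_k}\label{eq:T1}\\
&+\textstyle\sum_k\sprod{r_k(\cE_u)+\lambda Nq_k}{h_k}\label{eq:T2}\\
&+(1-\mu)\textstyle\sum_k\sprod{r_k(\tP)}{h_k}.\label{eq:T3}
\end{align}

\paragraph{Bound for~\eqref{eq:T1}:}
By the stopping criterion, this term is at most $L\estop$.

\paragraph{Bound for~\eqref{eq:T2}:}
In this term, the curvature of the penalty compensates for the signed error. Let $x_k=\sprod{q_k}{h_k^2}^{1/2}$. Averaging~\eqref{eq:scalar} with $a=L$ against $q_k$ gives $\sprod{q_k}{h_k}\le-x_k^2/(1+L)$. By~\eqref{eq:spectral}, $\sprod{r_k(\cE_u)}{h_k}\le\delta Nx_k$. Hence~\eqref{eq:T2} is at most
\[
N\sum_{k=1}^m\Big(\delta x_k-\frac{\lambda x_k^2}{1+L}\Big)\le\frac{m\delta^2(1+L)}{4\lambda}N=\frac{\lambda N}{4}\le\frac\mu2 .
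\]

\paragraph{Bound for~\eqref{eq:T3}:}
On the support of $\cK$, let $Y=\log(\cK/\bK)\in[-\elog,\elog]$. Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\KL(\tP\|\cP_u)=\log\sprod{\tP}{e^Y}-\sprod{\tP}{Y}\le\tfrac12\elog^2 .
\end{equation}
Consequently,
\[
\sum_k\sprod{r_k(\tP)}{h_k}=\log\frac{\cK[v]}{\cK[u]}+\KL(\tP\|\cP_u)-\KL(\tP\|\cP_v)\le\log\frac{\cK[v]}{\cK[u]}+\tfrac12\elog^2 .
\]

\paragraph{Combining the bounds:}
We add the three estimates and subtract $\log(\cK[v]/\cK[u])$ to obtain
\[
D(v)-D(u)\le\mu\log\frac{\cK[u]}{\cK[v]}+\frac\mu2+\tfrac12\elog^2+L\estop .
\]
Let $z=\Lambda N/\cK[v]$. We have $\cK[u]\le e^{\elog}(1-\mu)$, and $\Lambda N\ge2e^{\elog}\mu$ by~\eqref{eq:mu}. Thus $\cK[u]/\cK[v]\le z(1-\mu)/(2\mu)$. Using $\log2>\frac12$ and then the concavity of the logarithm, we find
\begin{align*}
\mu\log\frac{\cK[u]}{\cK[v]}+\frac\mu2
&\le\mu\log\frac z\mu+(1-\mu)\log\frac1{1-\mu}+\log(1-\mu)\\
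&\le\log(1+z)+\log(1-\mu).
\end{align*}
Since $N(v)=N$, the choice of $v$ gives $w(\cK)-D(v)+\log(1+z)=\omega(\Lambda)$. We arrive at
\begin{equation}\label{eq:key}
\big(w(\cK)-D(u)\big)+\log\frac1{1-\mu}\le\etot .
\end{equation}
Both summands are non-negative. This proves b) and $\mu\le\etot$. The left side of~\eqref{eq:key} differs from $w(\cK)-\ell(u)$ by $\log(\cK[u]/\bK[u])\in[-\elog,\elog]$, which proves a).

By~\eqref{eq:spectral} and~\eqref{eq:mu}, $\norm{r_k(\tP)-s_k}_1\le\mu+(\delta+\lambda)N\le4\mu$, which gives the bound on $\emarg$. Finally,~\eqref{eq:identity} yields
\[
\eta^{-1}\big(V^\eta_{\cC}(\tP)-V^\eta_{\cC}(\cP^*_\eta)\big)=\KL(\tP\|\cP_u)-\KL(\cP^*_\eta\|\cP_u)+\sum_k\sprod{r_k(\tP)-r_k}{\log u_k}.
\]
Both divergences lie in $[0,\etot]$ by~\eqref{eq:hoeffding} and b). The entries of $r_k(\tP)-r_k$ sum to zero and those of $\log u_k$ lie in an interval of length $L$. Hence the sum has modulus at most $\frac L2\emarg$. The last inequality in c) follows from $L\estop\le\etot$ and $mL\ge2$.
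\end{proof}

\begin{rmrk}
For $\elog=0$, the number $\eta\,\ell(u)$ is a guaranteed lower bound on the optimal value, computed from $\tK$ alone. The plan $\tP=\cP_u$ is represented by the vectors $u_k$. Its integrals against product functions can also be computed from $\tK$: if $\norm{f_k}_\infty\le1$ for all $k$, then $|\tK_u[f]-\tP[f]|\le\delta N+\mu\le2\etot$.
\end{rmrk}

\begin{rmrk}
In the setting of~\cite{SK}, where $0\le\cC<\infty$ and~\eqref{eq:old} holds, one may also take $\delta=\lambda=0$. Algorithm~\ref{alg:damped} is then the greedy Sinkhorn algorithm. The relation $u_k=r_k/g_k$ shows that the iterates and the optimal scaling satisfy the bound in Theorem~\ref{thm:stop}a) with $L=\norm{\cC}_\infty/\eta+2\elog-\log r_{\min}$. Take the optimal scaling as $v$ in the proof above. Then $\mu$ and~\eqref{eq:T2} vanish, and we get $|V^\eta_{\cC}(\cP^*_\eta)-V^\eta_{\cC}(\tP)|\le\frac\eta2(\elog^2+3L\estop)$. The quadratic order in $\elog$ is already contained in~\cite[Proposition~3.12]{EN}. Our contribution concerns $\delta>0$.
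\end{rmrk}

\begin{rmrk}
For $\elog=0$, Theorem~\ref{thm:main} improves the iteration bound by an argument in the spirit of~\cite{DGK,Lin}. Once an iterate has residual at most $2^{j+1}\estop$, part a) shows that $\ell$ can grow by at most $\omega(3\lambda)+2^{j+1}L\estop$. By Theorem~\ref{thm:stop}b), each iteration with residual in $(2^j\estop,2^{j+1}\estop]$ increases $\ell$ by at least $4^j\estop^2/(16m^2)$. Summing over $j\ge0$ bounds the number of iterations by
\begin{equation}\label{eq:fast}
64m^2L\,\estop^{-1}+22m^2\omega(3\lambda)\,\estop^{-2}.
\end{equation}
The rate $\estop^{-1}$ of the undamped method is thus retained as long as $L\estop\ge\omega(3\lambda)$.
\end{rmrk}

The next theorem shows that the term $\omega(\delta)$ cannot be avoided on any instance, regardless of the computational effort.

\begin{theorem}\label{thm:lower}
Let $\cK$ and $\delta>0$ be given, and let $\hat w\in\R$ be the output of any method for the input $\tK=\cK$. Then there is a kernel $\cK'\ge\cK$ with $\norm{\tK-\cK'}_\sigma\le\delta$ such that
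\[
|\hat w-w(\cK')|\ge\tfrac12\omega_{\cK}(\delta)\ge\tfrac12\omega_{\cK'}(\delta).
\]
\end{theorem}

\begin{proof}
Let $\cE\ge0$ be the maximizer from Lemma~\ref{lem:omega}c) for $t=\delta$. The numbers $w(\cK)$ and $w(\cK+\cE)$ differ by $\omega_{\cK}(\delta)$, so the first inequality holds for some $\cK'\in\{\cK,\cK+\cE\}$. The same lemma and the triangle inequality give $\omega_{\cK+\cE}(\delta)\le\omega_{\cK}(2\delta)-\omega_{\cK}(\delta)\le\omega_{\cK}(\delta)$.
\end{proof}

\begin{rmrk}
Theorem~\ref{thm:main} fails without damping, even for positive $\tK$. Let $\cK$ be the $n\times n$ matrix of ones, with uniform marginals, so that $\omega(t)\le t/n$. Obtain $\tK$ by multiplying the first row by $a\in[-1,1]$, and take $\delta=2\sqrt n$. With $L=O(\log n)$, we have $\omega(3\lambda)=O(\sqrt{\log(n)/n})$ uniformly in $a$. For $a\le0$, however, the Sinkhorn row update has no positive solution. For $a>0$, the Sinkhorn algorithm computes $w(\tK)=w(\cK)+\log(1/a)/n$, which is unbounded as $a\to0$.
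\end{rmrk}

\section{An optimal bound for two marginals}\label{sec:two}

The factor $\sqrt{1+L}$ enters Theorem~\ref{thm:main} through the bound $\norm{h_k}_\infty\le L$. For $m=2$, we remove it by decreasing the damping in stages and allowing each entry of $u$ to change by at most a factor of two per stage. In this section, we identify $u=(u_1,u_2)$ with a vector in $\R^{n_1+n_2}$ and set
\[
\Phi_\lambda(u)=\cK[u]+\tfrac\lambda2\norm{u}_2^2-\ell(u).
\]
We have $\frac12\norm{u}_2^2\ge N(u)$, with equality if $\norm{u_1}_2=\norm{u_2}_2$. Optimizing over the norms of $u_1$ and $u_2$ therefore gives
\begin{equation}\label{eq:minPhi}
\inf\Phi_\lambda=1-w(\cK)+\omega(\lambda),\qquad\lambda\ge0,
\end{equation}
and the infimum is attained for $\lambda>0$. Let $\tilde\Phi_\lambda$ be the same function with $\tK$ in place of $\cK$. Its gradient with respect to $\log u_k$ is $\sigma_k=g_k\circ u_k+\lambda u_k^2-r_k$. Over a box, it is minimized with respect to $u_k$ by clipping~\eqref{eq:update} with $\theta_k=\lambda$.

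\begin{algorithm}[H]
\caption{Damped Sinkhorn algorithm with continuation}\label{alg:continuation}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $\tK$, marginals $r_1,r_2$, error bound $\delta>0$, tolerance $0<\eps\le1$
\State \textbf{Output:} scaling vectors $u$ and estimate $\hat w=1+\ell(u)-\tK[u]-\delta N(u)$
\State Choose an integer $J$ with $2\delta\,4^J\ge3(\norm{\tK}_\sigma+\delta)/\eps$.
\State Set $\lambda_j=2\delta\,4^{J-j}$, $\tau=\eps/(3J)$ and $u=u^{(0)}=(\sqrt{r_1/\lambda_0},\sqrt{r_2/\lambda_0})$.
\For{$j=1,\dots,J$}
\State Set $\lambda=\lambda_j$ and $X_j=\{y:\frac12u^{(j-1)}\le y\le2u^{(j-1)}\}$.
\While{$\max_{y\in X_j}\sprod{\sigma_k}{\log(u_k/y_k)}>\tau/2$ for some $k\in\{1,2\}$}
\State Replace $u_k$ by~\eqref{eq:update} with $\theta_k=\lambda$, clipped to the box $X_j$.
\EndWhile
\State Set $u^{(j)}=u$.
\EndFor
\end{algorithmic}
\end{algorithm}

The maximum in the stopping criterion is evaluated entry by entry. Each update thus costs one product with $\tK$ or its transpose and $O(n_1+n_2)$ further operations.

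\begin{theorem}\label{thm:two}
Let $m=2$ and $\norm{\cK-\tK}_\sigma\le\delta$. Algorithm~\ref{alg:continuation} stops after $O(J^3\eps^{-2})$ updates, with an absolute implied constant, and its output satisfies
\[
0\le\KL(\cP^*_\eta\|\cP_u)\le w(\cK)-\hat w\le\tfrac{13}{4}\,\omega(\delta)+\eps .
\]
\end{theorem}

\begin{proof}
Let $G_j=\Phi_{\lambda_j}(u^{(j)})-\min\Phi_{\lambda_j}$. Since $u^{(0)}$ minimizes $\frac{\lambda_0}2\norm{u}_2^2-\ell(u)$, we have $G_0\le\cK[u^{(0)}]\le\norm{\cK}_\sigma/\lambda_0\le\eps/3$.

\paragraph{Restriction to the box:}
We use an exchange argument of the kind known from $L$-convex functions~\cite{Murota}. Fix $j\ge1$, write $\lambda=\lambda_j$ and $x=u^{(j-1)}$, and let $v$ minimize $\Phi_\lambda$. Obtain $y$ by clipping $v$ to $X_j$, and set $z=x\circ v/y$. We claim that
\begin{equation}\label{eq:exchange}
\Phi_\lambda(y)+\Phi_{4\lambda}(z)\le\Phi_\lambda(v)+\Phi_{4\lambda}(x).
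\end{equation}
The terms involving $\ell$ agree. For the penalties, we check $y_i^2+4z_i^2\le v_i^2+4x_i^2$. This is an equality if $v_i\ge x_i/2$, and otherwise it reduces to $4v_i^2\le x_i^2$. For the kernel terms, fix a row and a column, and let $a$ and $b$ be the corresponding entries of $\log(v/x)$. The clipping map $\chi$ onto $[-\log2,\log2]$ is odd, non-decreasing and $1$-Lipschitz. Thus $c=\chi(a)+\chi(b)=\chi(a)-\chi(-b)$ lies between $0$ and $a+b$, and convexity gives $e^c+e^{a+b-c}\le e^{a+b}+1$. Summing with the weights $\cK_x\ge0$ yields $\cK[y]+\cK[z]\le\cK[v]+\cK[x]$. This proves~\eqref{eq:exchange}. Since $4\lambda=\lambda_{j-1}$, it follows that $\Phi_\lambda(y)-\min\Phi_\lambda\le G_{j-1}$.

\paragraph{Error of one stage:}
Suppose that stage $j$ has stopped at $u=u^{(j)}$, and let $h=\log(y/u)$. Then $\norm{h}_\infty\le\log4<\frac32$ and $\sprod{\sigma_1}{h_1}+\sprod{\sigma_2}{h_2}\ge-\tau$. The function $\Phi_0$ is convex in $\log u$. Together with~\eqref{eq:spectral}, the Cauchy--Schwarz inequality and~\eqref{eq:scalar}, this gives
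\begin{align*}
\Phi_\lambda(y)-\Phi_\lambda(u)&\ge-\tau-\delta\norm{u}_2\norm{u\circ h}_2+\tfrac\lambda2\sprod{u^2}{e^{2h}-1-2h}\\
&\ge-\tau-\delta\norm{u}_2\norm{u\circ h}_2+\tfrac{2\lambda}5\norm{u\circ h}_2^2
\;\ge\;-\tau-\frac{5\delta^2}{8\lambda}\norm{u}_2^2 .
\end{align*}
With $p_j=\frac{\lambda_j}2\norm{u^{(j)}}_2^2$ and $a_j=\frac54(\delta/\lambda_j)^2$, we conclude that
\begin{equation}\label{eq:recursion}
G_j\le G_{j-1}+\tau+a_jp_j .
\end{equation}

\paragraph{Sum over the stages:}
Let $G$ be the maximum of $G_0$ and of the $G_j$ over the completed stages. Summing geometric series and using Lemma~\ref{lem:omega}a), we get $\sum_ja_j\le\frac13$ and $\sum_ja_j\omega(\lambda_j)\le\frac56\omega(\delta)$. By~\eqref{eq:minPhi},
\[
p_j=\Phi_{\lambda_j}(u^{(j)})-\Phi_0(u^{(j)})\le G_j+\omega(\lambda_j).
\]
Hence~\eqref{eq:recursion} gives $G\le\frac23\eps+\frac13G+\frac56\omega(\delta)$, that is, $G\le\eps+\frac54\omega(\delta)$. At the output, $1-D(u)\le\Phi_0(u)\le1-\hat w\le\Phi_{2\delta}(u)$. Therefore
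\[
w(\cK)-D(u)\le w(\cK)-\hat w\le\omega(2\delta)+G_J\le\tfrac{13}4\omega(\delta)+\eps .
\]

\paragraph{Number of updates:}
Let $A_j=\cK[u^{(j)}]+p_j$. Comparing $u^{(j)}$ with $u^{(j)}/\sqrt{A_j}$ shows that $A_j-1-\log A_j\le G_j$, so $p_j\le A_j\le2+2G_j$. Inserting this into~\eqref{eq:recursion} gives $G\le4$, and hence $A_j\le10$ initially and after every completed stage. On the box of the next stage, we thus have $\cK[u]+\frac\lambda2\norm{u}_2^2\le40$. Since $\norm{g_k\circ u_k}_1\le\cK[u]+\delta N(u)$, the quantities $\norm{g_k\circ u_k}_1$, $\lambda\norm{u}_2^2$ and $\norm{\sigma_k}_1$ are $O(1)$ there. In logarithmic coordinates, the box has side length $\log4$. It follows that $\tilde\Phi_\lambda$ varies by $O(1)$ on the box. Moreover, along any segment $\log u_k+th_k$, $0\le t\le1$, inside the box, its second derivative $\sprod{g_k\circ u_k+2\lambda u_k^2}{h_k^2}$, evaluated at the current point, is at most an absolute constant $c_0\ge1$.

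If the stopping criterion fails for $k$, one such segment has initial slope below $-\tau/2$. The step $t=\tau/(2c_0)$ then lowers $\tilde\Phi_\lambda$ by at least $\tau^2/(8c_0)$, and so does the exact minimization over $u_k$. By induction, every stage stops after $O(\tau^{-2})$ updates.
\end{proof}

\section{Signed low-rank approximations in tensor networks}\label{sec:networks}

We denote by $\norm{\cA}_\diamond$ the spectral norm of $\cA$ divided by the square root of its number of entries. For a graphical model, the kernel is a product $\cK_I=\prod_{\alpha\in F}\cK^\alpha_{I_\alpha}$, where each $\alpha\in F$ is a set of modes and $I_\alpha$ is the corresponding part of the multi-index $I$. The following spectral counterpart of~\cite[Lemma~2]{SK} allows us to approximate the factors separately, for instance by truncated SVDs. Its proof is that of the counting lemma for graph limits~\cite{LS}.

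\begin{lemma}\label{lem:network}
Suppose that distinct members of $F$ share at most one mode, as is the case for pairwise costs. Let $\tK_I=\prod_{\alpha\in F}\tK^\alpha_{I_\alpha}$ with real factors, and let $b_\alpha=\max\{\norm{\cK^\alpha}_\infty,\norm{\tK^\alpha}_\infty\}$. Then
\[
\norm{\cK-\tK}_\diamond\le\sum_{\alpha\in F}\norm{\cK^\alpha-\tK^\alpha}_\diamond\prod_{\beta\ne\alpha}b_\beta .
\]
\end{lemma}

\begin{proof}
The norm $\norm{\cA}_\diamond$ is the largest average of the entries of $\cA_x$ over real vectors $x_k$ with mean square at most one. Replace the factors one at a time. In the term containing $\cK^\alpha-\tK^\alpha$, fix the indices outside $\alpha$. Every other factor now depends on at most one index and can be absorbed into one of the vectors $x_k$, $k\in\alpha$. This multiplies the norm of that vector by at most $b_\beta$. Finally, average over the fixed indices, using that the mean of $|x_k|$ is at most one.
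\end{proof}

We conclude with two classes of costs for which Theorem~\ref{thm:main} needs much smaller ranks than~\eqref{eq:old} permits. The assumption in b) is a small concentration condition of the kind used for unregularized repulsive costs in~\cite{BCD}.

\begin{corollary}\label{cor:rank}
Let $n_1=\dots=n_m=n$, let the marginals be uniform and let $0<\eps\le\frac12$. In each of the following cases, there is a tensor $\tK$ of the stated form for which Algorithm~\ref{alg:damped} reaches $\etot\le2\eps$, with $\elog=0$, in $O(\eps^{-1}\log^2(n/\eps))$ iterations.
\begin{enumerate}[a)]
\item The cost is arbitrary with $0\le\cC\le\eta R$, and $\tK$ is a sum of $O(\eps^{-2}\log(n/\eps))$ rank-one tensors. The constants depend only on $m$ and $R$.
\item The cost is $\cC_{i_1,\dots,i_m}=\sum_{k<l}\norm{x_{i_k}-x_{i_l}}_2^{-1}$ for points $x_1,\dots,x_n\in[0,1]^d$, and every open ball of radius $a$ contains at most $n/(6(m-1))$ of the points. For any fixed $s>0$, the tensor $\tK$ is a product of pairwise factors of rank $O((\eps^{-1}\log n)^s)$. The constants depend only on $m,d,a,\eta$ and $s$.
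\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $0\le\cK\le1$. We show below that $\cP^*_\eta=\cK_{u^*}$ with
\begin{equation}\label{eq:kappa}
\textstyle\prod_k\max u_k^*\le\kappa\,n^{-m}
\end{equation}
for a constant $\kappa$. Then $N(u^*)\le\kappa n^{-m/2}$. If $\norm{\cK-\tK}_\diamond\le\zeta$, we may take $\delta=\zeta n^{m/2}$ and $L=\log(n(3+1/\zeta))$, and Lemma~\ref{lem:omega}a) gives $\omega(\delta)\le\kappa\zeta$. Thus $\omega(3\lambda)\le\eps$ for $\zeta=c\,\eps/\sqrt{\log(n/\eps)}$ with a sufficiently small constant $c$. We set $\estop=\eps/L$ and apply~\eqref{eq:fast}. It remains to prove~\eqref{eq:kappa} and to construct $\tK$.

a) The marginal constraints give $\max u_k^*\le e^R\min u_k^*$. Together with $1=\cK[u^*]\ge e^{-R}n^m\prod_k\min u_k^*$, this yields $\kappa=e^{(m+1)R}$. As in~\cite{FKKV}, we repeatedly subtract a best rank-one approximation. Each step lowers the squared Frobenius norm of the remainder, initially at most $n^m$, by its squared spectral norm. Hence at most $\lceil\zeta^{-2}\rceil$ steps are needed.

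b) The function $z\mapsto\exp(-1/(\eta\norm{z}_2))$, extended by zero, is infinitely differentiable on $\R^d$. By Jackson's theorem, the uniform error of its best approximation on $[-1,1]^d$ by polynomials of degree $p$ decays faster than any power of $p$. Evaluating such a polynomial at $x_i-x_j$ gives a matrix of rank at most $\binom{p+d}{d}$. By Lemma~\ref{lem:network}, ranks $O(\zeta^{-s'})$ suffice for every fixed $s'>0$, which gives the stated rank.

To prove~\eqref{eq:kappa}, we first raise all entries of the pairwise factors to at least $\tau\in(0,1)$. The optimal plan $\cP$ is then a scaling of the kernel by some $u$. Let $I=(i_2,\dots,i_m)$. Call $I$ far from $i$ if all of its points have distance at least $a$ from $x_i$, and near $i$ otherwise. Let $\phi(i,I)\le1$ be the product of the $m-1$ pairwise factors involving the first index $i$. If $I$ is far from $i$, then $\phi(i,I)\ge\xi:=e^{-(m-1)/(a\eta)}$. Collecting the remaining factors and $u_2,\dots,u_m$ in a probability distribution $\nu$, we can write
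\[
\cP_{i,I}=\frac{\phi(i,I)\,\nu(I)}{n\,f(i)},\qquad f(i)=\sum_I\phi(i,I)\,\nu(I)\le1,
\]
and $u_1$ is proportional to $1/f$.

Each $I$ is near at most $n/6$ indices. By Markov's inequality, at most $n/3$ indices $i$ have $\nu(\text{near }i)>\frac12$. Call the other indices good. They satisfy $f(i)\ge\xi/2$, so $\sum_{i\text{ good}}\cP_{i,I}\le2\nu(I)/\xi$. Now fix any index $i'$. As $\cP$ has uniform marginals, the event that $i$ is good and $I$ is far from $i'$ has probability at least $1-\frac13-\frac16=\frac12$ under $\cP$. It follows that $\nu(\text{far from }i')\ge\xi/4$ and $f(i')\ge\xi^2/4$. The same argument applies to every mode, so $\max u_k\le4\xi^{-2}\min u_k$.

At least $(5n/6)^m$ index tuples have all mutual distances at least $a$, and the kernel is at least $\xi^{m/2}$ on them. Since $\cP$ has mass one, we obtain
\[
n^{-m}\le\textstyle\prod_k\max u_k\le\kappa n^{-m},\qquad\kappa=(5\xi^{-5/2})^m .
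\]
After rescaling so that all $\max u_k$ agree, $u$ stays in a compact subset of the positive orthant as $\tau\to0$. Any limit point $u^*$ satisfies~\eqref{eq:kappa}, and $\cK_{u^*}$ is feasible and therefore optimal.
\end{proof}

For $m=2$, Theorem~\ref{thm:two} and the bound $\omega(\delta)\le\kappa\zeta$ reduce these ranks to $O(\eps^{-2})$ and $O(\eps^{-s})$, independently of $n$. In both cases, a truncated SVD can be used.

\begin{rmrk}
Under~\eqref{eq:old}, the rank can be forced to grow polynomially in $n$ in both classes, already for $m=2$ and $\elog=1$.

For a), let $S$ be a Hadamard matrix of order $n$ and let $\cC=\frac32\eta(1-S)$. If $\tK$ satisfies~\eqref{eq:old}, then $A=\tK-\frac14$ has $A\circ S\ge\frac19$ and $|A|\le\frac52$. Bounding the nuclear norm of $A$ by its Frobenius norm gives $n^2/9\le\sprod{A}{S}\le\sqrt n\cdot\frac52n\sqrt{\rank A}$. Thus $\rank\tK\ge n/507-1$.

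For b), let $d=1$, $x_i=i/n$ and $p=\lfloor(n/(24\eta))^{1/3}\rfloor$, with $n$ so large that $1\le p<n/2$. Then $\cK$ has a submatrix $(e^{\psi(i+j)})_{i,j=1}^p$ with $\psi(t)=-n/(\eta t)$, and $\psi''\le-6$ on $(0,2p]$. Subtracting the tangent of $\psi$ at $p+1$ amounts to a diagonal scaling. Afterwards, the antidiagonal entries equal one, and the other entries of each row sum to at most $2\sum_{j\ge1}e^{-3j^2}<e^{-2}$. The antidiagonal remains strictly dominant when the entries change by factors in $[e^{-1},e]$. Hence $\rank\tK\ge p$, even if~\eqref{eq:old} is imposed only on the non-zero entries of $\cK$.
\end{rmrk}

\section{Conclusion}\label{sec:conclusion}

Positivity and entrywise relative accuracy are not needed for using an approximate Gibbs kernel. With a damped Sinkhorn update, a bound on the spectral norm of the error controls the computed value and plan. The bound on the value is optimal on every instance, up to an absolute constant for two marginals and up to a factor $O(\sqrt{mL})$ in general.

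We do not know whether this factor can be removed by an efficient method for $m\ge3$, since the proof of~\eqref{eq:exchange} is specific to matrices. The sensitivity $\omega(\delta)$ can be large for small $\eta$, and by Theorem~\ref{thm:lower} only further information about $\cK$ can help in that case. For the Coulomb cost, our results remove the need to reproduce the zeros of the kernel, but the contraction cost and the constants in Corollary~\ref{cor:rank} still grow rapidly with $m$. A numerical study of the two algorithms is left for future work.

\end{document}
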